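\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{{^c}D^\alpha_{a^+}}
\newcommand{\hL}{\widehat{L}}

\begin{document}

\title{Fractional Calculus of Variations: what is left at order zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ferreira's weighted formulation of the fractional calculus of variations is meaningful for every order $0<\alpha\le1$. We find its limit as $\alpha\to0$, for systems and without convexity assumptions. On smooth functions the functionals tend to a constant. Their $\Gamma$-limit, however, is a classical variational problem, whose Lagrangian is obtained from the original one by an optimization over martingales.
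\end{abstract}

\maketitle

\section{Introduction}

Variational problems with fractional derivatives go back to Riewe \cite{Riewe} and Agrawal \cite{Agrawal}. It has become customary to test each result of the theory by letting the order $\alpha$ tend to $1$ and recovering a classical statement. The other end of the range has received much less attention, and in the original formulation there is a good reason. When $\alpha\le\frac12$ the kernel $(b-t)^{\alpha-1}$ is not square integrable, so the infimum of $\int_a^b|\cD y|^2dt$ is zero whatever boundary values are prescribed.

Ferreira \cite{Ferreira} observed that this difficulty disappears if the Lagrangian is integrated to the same order as the unknown is differentiated. This leads to the problem
\begin{equation}\label{P}
\begin{gathered}
\mathcal L_\alpha(y)=\frac1{\Gamma(\alpha)}\int_a^b(b-t)^{\alpha-1}L(t,y(t),\cD y(t))\,dt\to\min,\\
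y(a)=y_a,\quad y(b)=y_b,
\end{gathered}
\end{equation}
where $y$ and $\cD y$ are required to be continuous. Optimality conditions for such functionals were developed further in \cite{BB,BF}. Since no positive threshold stands in the way any more, one may ask: \emph{what does problem \eqref{P} become as $\alpha\to0$?}

At first sight nothing is left of it. The weight concentrates at $b$, and $\cD y\to y-y_a$ for $y\in C^1$. Hence $\mathcal L_\alpha(y)\to L(b,y_b,y_b-y_a)$, a number that does not depend on $y$. But take as a model
\begin{equation}\label{model}
L(t,u,v)=u^2+v^2,\qquad y(0)=0,\quad y(1)=1.
\end{equation}
Every smooth competitor gives $2$ in the limit, and so does $y=t^\alpha$. We shall see that the infimum tends to $1+\frac\pi4$.

In general the limit is a classical problem in the variable $\theta=\big(\frac{b-t}{b-a}\big)^\alpha$, namely
\begin{equation}\label{P0}
\begin{gathered}
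\mathcal L_0(Y)=\int_0^1\hL\big(\theta,Y(\theta)-\theta Y'(\theta),-Y'(\theta)\big)\,d\theta\to\min,\\
Y(0)=y_b,\quad Y(1)=y_a.
\end{gathered}
\end{equation}
Here $\hL(\theta,u,v)$ is the largest function below $L(b,u,v)$ that is nonincreasing in $\theta$ and, for each $\theta$, convex along all directions of the form $(\theta h,h)$. Theorem \ref{main} proves this in the sense of $\Gamma$-convergence, together with the convergence of the infima and of almost minimizers.

The new Lagrangian has a simple heuristic explanation. Fractional integration multiplies a wave of frequency $\omega$ by $(i\omega)^{-\alpha}$. For small $\alpha$ the phase shift is negligible, while the modulus can be any number in $(0,1)$ if $\omega$ is exponentially large. Thus $(y,\cD y)$ can oscillate in a whole fan of directions, each at its own scale. Going from coarse scales to fine ones, one sees a martingale whose steps turn monotonically through the fan, and $\hL$ is the least expected value of $L$ that such martingales can achieve. In general no fixed number of scales is enough (Example \ref{ex3}).

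\begin{remark}
The closest result that we know is due to Cueto, Kreisbeck and Sch\"onberger \cite{CKS}. They prove $\Gamma$-convergence as the order of a truncated Riesz gradient tends to any value in $[0,1]$, for quasiconvex integrands that do not depend on the function itself. There the integrand is unchanged in the limit. The effects found here come precisely from the dependence on the function. Limits of order zero are also known for Gagliardo seminorms \cite{MS}, for their quadratic versions with periodic coefficients, where exponentially small periods play a role \cite{BPS}, and for Caputo evolution equations \cite{Li}. To our knowledge the limit of \eqref{P} has not been determined before, even in the case \eqref{model}.
\end{remark}

Section \ref{s2} collects what we need about fractional integrals. Section \ref{s3} contains the limit theorem and its consequences. In Section \ref{s4} we work out three examples, the first of which includes \eqref{model}.

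\section{Fractional calculus and dyadic averages}\label{s2}

Throughout, $0<\alpha<1$, the unknown functions take values in $\R^d$, and limits as $\alpha\to0$ are taken along an arbitrary sequence. The Riemann--Liouville integral and the Caputo derivative are
$$I^\alpha_{a^+}f(t)=\frac1{\Gamma(\alpha)}\int_a^t(t-s)^{\alpha-1}f(s)\,ds,\qquad \cD f=\frac d{dt}I^{1-\alpha}_{a^+}\big(f-f(a)\big).$$

\begin{proposition}[see {\cite[Section 2.4]{Kilbas}, \cite[Section 2]{Ferreira}}]\label{rep}
The functions $y$ and $\cD y$ are both continuous on $[a,b]$ if and only if $y=y(a)+I^\alpha_{a^+}v$ with $v$ continuous. In that case $v=\cD y$.
\end{proposition}

We write $\|\cdot\|_p$ for the norm of $L^p=L^p(0,1)$, and extend functions on $(0,1)$ by zero. By the Dunford--Pettis theorem, a sequence in $L^1$ is relatively weakly compact if and only if it is uniformly integrable.

Let $E_k$ be the operator that replaces a function by its means on the dyadic intervals of length $2^{-k}$. Put $\Delta_0=E_0$ and $\Delta_k=E_k-E_{k-1}$ for $k\geq1$. The $\Delta_k$ are mutually orthogonal projections of $L^2$ whose sum is the identity. With $q=2^{-\alpha}$, define
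$$P_\alpha=\sum_{k\ge0}(1-q)q^kE_k=\sum_{k\ge0}q^k\Delta_k,\qquad J_\alpha f(\theta)=\alpha\int_0^1s^{\alpha-1}f(\theta+s)\,ds.$$
Both are contractions of every $L^p$. Moreover, $P_\alpha$ is symmetric, and $P_\alpha f\to f$ in $L^2$ for each $f\in L^2$.

Up to the factor $\Gamma(1+\alpha)$, the operator $J_\alpha$ is the right fractional integral on $(0,1)$. It does not approach the identity in operator norm, but it does approach $P_\alpha$. This follows from a square function estimate of a known type (cf. \cite{JKRW}), whose proof we include.

\begin{proposition}\label{dyadic}
We have $\|(J_\alpha-P_\alpha)f\|_2\le48\sqrt\alpha\,\|f\|_2$. Consequently, $\|(J_\alpha-P_\alpha)f_\alpha\|_1\to0$ for every uniformly integrable sequence $(f_\alpha)$.
\end{proposition}

\begin{proof}
The function $\phi(s)=\alpha s^{\alpha-1}/(1-q)$ is a decreasing probability density on $[\frac12,1]$, and $\phi(\frac12)\le2\phi(1)\le4$. We have
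$$J_\alpha=\sum_{k\ge0}(1-q)q^kS_k,\qquad S_kf(\theta)=\int_{1/2}^1\phi(s)f(\theta+2^{-k}s)\,ds.$$
We claim that $g=\Delta_jf$ satisfies
\begin{equation}\label{orth}
\|(S_k-E_k)g\|_2\le8\cdot2^{-|j-k|/2}\|g\|_2.
\end{equation}
If $j\le k$, then $E_kg=g$. Since $g$ is constant on the dyadic intervals of length $2^{-j}$, we have $\|g(\cdot+s)-g\|_2^2\le4\cdot2^js\|g\|_2^2$ for $0<s\le2^{-j}$, and \eqref{orth} follows. If $j>k$, then $E_kg=0$ and $G(\theta)=\int_0^\theta g$ satisfies $|G|\le2^{-j}|g|$. An integration by parts gives $\|S_kg\|_2\le2\phi(\frac12)2^k\|G\|_2$, which again implies \eqref{orth}.

By \eqref{orth} and Young's inequality for sequences, $\sum_k\|(S_k-E_k)f\|_2^2\le48^2\|f\|_2^2$. Since $\sum_k(1-q)^2q^{2k}\le1-q\le\alpha$, the first assertion follows from the Cauchy--Schwarz inequality. For the second one, split $f_\alpha$ at height $K$ to get
$$\|(J_\alpha-P_\alpha)f_\alpha\|_1\le48K\sqrt\alpha+2\int_{\{|f_\alpha|>K\}}|f_\alpha|.\qedhere$$
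\end{proof}

\section{Problem formulation and main results}\label{s3}

Fix $y_a,y_b\in\R^d$. Let $\mathcal F_\alpha$ be the set of functions $y$ such that $y$ and $\cD y$ are continuous on $[a,b]$, $y(a)=y_a$ and $y(b)=y_b$. Put $m_\alpha=\inf_{\mathcal F_\alpha}\mathcal L_\alpha$. We call $y_\alpha\in\mathcal F_\alpha$ \emph{almost minimizers} if $\mathcal L_\alpha(y_\alpha)-m_\alpha\to0$. Points of $\R^d\times\R^d$ are written $z=(u,v)$.

The Lagrangian $L:[a,b]\times\R^{2d}\to\R$ is always continuous. Our growth hypothesis is the following.

\medskip\noindent
\textbf{(H)} There are $p\ge1$, $C>0$ and a convex function $\Phi:\R^{2d}\to[0,\infty)$ such that $\Phi(u,v)/|v|\to\infty$ as $|v|\to\infty$, uniformly in $u$, and
$$|v|^p\le C(1+\Phi(z)),\qquad \Phi(z)-C\le L(t,z)\le C(1+\Psi(z)),$$
where $\Psi(z)=\Phi(z)+|u|^p$.
\medskip

This includes the usual condition $|v|^p/C-C\le L\le C(1+|u|^p+|v|^p)$ with $p>1$, and it also allows arbitrarily fast growth.

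We first rescale the problem. For $0\le\theta\le1$ put
$$t_\alpha(\theta)=b-(b-a)\theta^{1/\alpha},\qquad c_\alpha=\frac{(b-a)^\alpha}{\Gamma(1+\alpha)}.$$
Note that $c_\alpha\to1$ and $\|t_\alpha-b\|_1\to0$. To $y\in\mathcal F_\alpha$ we associate its \emph{velocity} $w$ and its \emph{profile} $Y$:
\begin{equation}\label{profile}
w(\theta)=c_\alpha\,\cD y(t_\alpha(\theta)),\qquad Y(\theta)=y_a+\int_\theta^1w(\rho)\,d\rho.
\end{equation}
The substitution $t=t_\alpha(\theta)$ turns the measure $(b-t)^{\alpha-1}dt/\Gamma(\alpha)$ into $c_\alpha d\theta$. Together with Proposition \ref{rep}, it gives
\begin{gather}
y\circ t_\alpha=y_a+T_\alpha w,\qquad T_\alpha w(\theta)=\int_\theta^1\big(1-(\theta/\rho)^{1/\alpha}\big)^{\alpha-1}w(\rho)\,d\rho,\label{T}\\
\mathcal L_\alpha(y)=c_\alpha\int_0^1L\big(t_\alpha,\,y_a+T_\alpha w,\,w/c_\alpha\big)\,d\theta.\label{resc}
\end{gather}
The velocities of the elements of $\mathcal F_\alpha$ are exactly the continuous $w$ with $\int_0^1w=y_b-y_a$. Hence every profile belongs to
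$$\mathcal F_0=\{Y\text{ absolutely continuous on }[0,1]:\ Y(0)=y_b,\ Y(1)=y_a\}.$$
One may think of $Y(\theta)$ as the value that $y$ would reach at $b$ if its Caputo derivative were switched off at time $t_\alpha(\theta)$. Such a quantity was used for linear control problems in \cite{Gom}. For $Y\in\mathcal F_0$ we write $z_Y=(Y-\theta Y',-Y')$.

Next we define the limit Lagrangian. Let $\Lambda_\sigma=\{(\sigma h,h):h\in\R^d\}$. A \emph{$\theta$-cascade from $z$} is a martingale $z=Z_0,Z_1,\dots,Z_N$ in $\R^{2d}$, on a finite filtered probability space, such that
$$Z_k-Z_{k-1}\in\Lambda_{\sigma_k}\quad\text{for some nonrandom \emph{slopes}}\quad\theta\ge\sigma_1\ge\dots\ge\sigma_N\ge0.$$
The number $N$ of steps is arbitrary. We set
\begin{equation}\label{hat}
\hL(\theta,z)=\inf\{\E\,L(b,Z_N):\ (Z_k)\text{ is a $\theta$-cascade from }z\}.
\end{equation}
Then $\mathcal L_0(Y)=\int_0^1\hL(\theta,z_Y)\,d\theta$ as in \eqref{P0}, and $m_0=\inf_{\mathcal F_0}\mathcal L_0$. Under (H), Jensen's inequality gives
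\begin{equation}\label{bounds}
\Phi(z)-C\le\hL(\theta,z)\le L(b,z)\le C(1+\Psi(z)).
\end{equation}

Writing $\sigma_k=\theta s_k$, we see that the final values of the $\theta$-cascades from $z$ are the random vectors
\begin{equation}\label{AB}
z+(\theta A,B),\qquad A=\sum_{k=1}^Ns_kh_k,\quad B=\sum_{k=1}^Nh_k,
\end{equation}
where $1\ge s_1\ge\dots\ge s_N\ge0$ and the $h_k$ are martingale differences. With $s_{N+1}=0$ we have $A=\sum_k(s_k-s_{k+1})(h_1+\dots+h_k)$. This is a combination of conditional expectations of $B$, with nonnegative coefficients of sum at most $1$. Therefore
\begin{equation}\label{order}
\E(|A|-c)_+\le\E(|B|-c)_+\qquad\text{for all }c\ge0.
\end{equation}

The first two lemmas describe the operator $T_\alpha$ for small $\alpha$. They do not use (H).

\begin{lemma}\label{key}
Let $w_\alpha\rightharpoonup w$ weakly in $L^1$ and let $Y(\theta)=y_a+\int_\theta^1w$. Then
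$$\|y_a+T_\alpha w_\alpha-Y-\theta P_\alpha w_\alpha\|_1\to0,$$
and $P_\alpha w_\alpha\rightharpoonup w$ weakly in $L^1$.
\end{lemma}

\begin{proof}
For $0<s<1$ let $k_\alpha(s)=(1-s^{1/\alpha})^{\alpha-1}-1\ge0$ and $j_\alpha(s)=\alpha(1-s)^{\alpha-1}$. Then
$$\int_0^1j_\alpha=1,\qquad\int_0^1k_\alpha=\frac{2\Gamma(1+\alpha)^2}{\Gamma(1+2\alpha)}-1\to1.$$
Bernoulli's inequality $1-s^{1/\alpha}\le(1-s)/\alpha$ gives $k_\alpha+1\ge j_\alpha$. So $(j_\alpha-k_\alpha)_+\le\min\{1,j_\alpha\}$, which tends to zero pointwise. Hence
$$\|k_\alpha-j_\alpha\|_1=\int_0^1(k_\alpha-j_\alpha)+2\int_0^1(j_\alpha-k_\alpha)_+\to0.$$
The operator $f\mapsto T_\alpha f-\int_\theta^1f-\theta J_\alpha f$ has the kernel $k_\alpha(s)-\rho^\alpha s\,j_\alpha(s)$, where $s=\theta/\rho<1$. Its norm on $L^1$ is at most
$$\sup_{0<\rho\le1}\rho\int_0^1|k_\alpha(s)-\rho^\alpha s\,j_\alpha(s)|\,ds\le\|k_\alpha-j_\alpha\|_1+2\alpha,$$
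because $\rho(1-\rho^\alpha)\le\alpha$ and $\int_0^1(1-s)j_\alpha\,ds\le\alpha$. The sequence $(w_\alpha)$ is uniformly integrable, so $y_a+\int_\theta^1w_\alpha\to Y$ uniformly. The first assertion now follows from Proposition \ref{dyadic}.

If $g$ is bounded, then $P_\alpha g\to g$ boundedly and in measure. By uniform integrability, $\int P_\alpha w_\alpha\cdot g=\int w_\alpha\cdot P_\alpha g\to\int w\cdot g$.
\end{proof}

\begin{lemma}\label{realize}
Let $Y\in\mathcal F_0$, and let $w_\alpha$ be uniformly bounded measurable functions with $\int_0^1w_\alpha=y_b-y_a$ and $w_\alpha\rightharpoonup-Y'$ weakly in $L^1$. Then there are $y_\alpha\in\mathcal F_\alpha$ whose profiles tend to $Y$ uniformly and for which
$$\mathcal L_\alpha(y_\alpha)-\int_0^1L(b,Y+\theta P_\alpha w_\alpha,w_\alpha)\,d\theta\to0.$$
\end{lemma}

\begin{proof}
Choose uniformly bounded continuous functions $\tilde w_\alpha$ with the same integral as $w_\alpha$ and $\|\tilde w_\alpha-w_\alpha\|_1\le\alpha$. Let $y_\alpha$ have velocity $\tilde w_\alpha$. The kernel of $T_\alpha$ is positive and $T_\alpha1=(1-\theta^{1/\alpha})^\alpha\le1$, so the arguments of $L$ in \eqref{resc} are uniformly bounded. By Lemma \ref{key} they differ from the bounded functions $(b,Y+\theta P_\alpha w_\alpha,w_\alpha)$ by $o(1)$ in $L^1$. It remains to use the uniform continuity of $L$ on bounded sets.
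\end{proof}

The next lemma shows that \eqref{hat} is the function described in the Introduction. The argument is the familiar one for laminates \cite{Dac} and for martingale inequalities \cite{Burk,BN}.

\begin{lemma}\label{envelope}
Assume \textup{(H)}. Then $\hL$ is the largest function on $[0,1]\times\R^{2d}$ that does not exceed $L(b,z)$, is nonincreasing in $\theta$, and for each $\theta$ is convex on every translate of $\Lambda_\theta$.
\end{lemma}

\begin{proof}
The first two properties are clear. Let $z=\lambda z_1+(1-\lambda)z_2$ with $0<\lambda<1$ and $z_1-z_2\in\Lambda_\theta$, and take $\theta$-cascades from $z_1$ and $z_2$. After inserting trivial steps, they have the same list of slopes. Preceding them by a step of slope $\theta$ from $z$ to $\{z_1,z_2\}$, we obtain a $\theta$-cascade from $z$. This proves the convexity. If $G$ has the three properties, then for every $\theta$-cascade from $z$,
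$$G(\theta,z)\le G(\sigma_1,Z_0)\le\E G(\sigma_1,Z_1)\le\E G(\sigma_2,Z_1)\le\dots\le\E L(b,Z_N).\qedhere$$
\end{proof}

Since Lemma \ref{key} controls errors only in $L^1$, we need to approximate $L$ from below by Lipschitz functions.

\begin{lemma}\label{approx}
Assume \textup{(H)} and $L\ge0$, and let
$$L_n(t,z)=\min_{t',z'}\{L(t',z')+n|t-t'|+n|z-z'|\},\qquad n\ge1.$$
Let $\hL_n$ be given by \eqref{hat} with $L_n$ in place of $L$. Then $\hL_n$ increases to $\hL$, and all these functions are continuous on $[0,1]\times\R^{2d}$.
\end{lemma}

\begin{proof}
The functions $L_n$ are nonnegative and Lipschitz, and they increase to $L$ locally uniformly. For each $R\ge1$ there is $C_R$ with $L\ge R|v|-C_R$, and then
\begin{equation}\label{coerc}
L_n(t,u,v)\ge(R|v|-C_R)_+\qquad\text{for }n\ge R.
\end{equation}
Thus, for $z$ in a bounded set, the infimum defining $\hL_n$ may be restricted to the pairs in \eqref{AB} for which $\E|B|$, and hence $\E|A|$, is below a fixed constant. So $\hL_n$ is locally an infimum of equi-Lipschitz functions, and is continuous. By \eqref{AB}, $\hL$ is upper semicontinuous. Its continuity will follow once we show that $\hL=\sup_n\hL_n$.

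Fix $(\theta,z)$ and let $\ell=\lim_n\hL_n(\theta,z)\le\hL(\theta,z)$. Choose $\theta$-cascades from $z$ whose final values $X_n$ satisfy $\E L_n(b,X_n)\to\ell$. By \eqref{coerc} and \eqref{order}, the $X_n$ are uniformly integrable. Along a subsequence, then, there is a probability measure $\nu$ such that $\E g(X_n)\to\int g\,d\nu$ for every Lipschitz $g$. Taking $g=L_j(b,\cdot)$ and letting $j\to\infty$, we get $\int L(b,\cdot)\,d\nu\le\ell$. Hence $\Phi$ and $|v|^p$ are $\nu$-integrable. Inequality \eqref{order} passes to the limit and shows that $|u|^p$ is $\nu$-integrable too (for $p>1$, integrate it against $c^{p-2}dc$). Thus $\int\Psi\,d\nu<\infty$.

Let $K>1+\Psi(z)$. The set $D=\{\Psi\le K\}$ is compact and convex. We modify the $n$-th cascade, without changing the law of $X_n$, so that it cannot jump across $\partial D$. First we refine the filtration, repeating slopes, until each step leads from a point $\zeta$ to at most two points $\zeta_1,\zeta_2$. If $\zeta\in D$, we replace this step by two martingale steps of the same slope: one from $\zeta$ to the endpoints of $[\zeta_1,\zeta_2]\cap D$, and one from there to $\{\zeta_1,\zeta_2\}$. If $\zeta\notin D$, we insert a trivial step. The probabilities of arriving at $\zeta_1$ and $\zeta_2$ are unchanged, since they are determined by the mean.

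Let $\tau$ be the first $k$ with $\Psi(Z_k)\ge K$ in the modified cascade, with $\tau=\infty$ if there is none. Then $\Psi(Z_\tau)=K$ when $\tau<\infty$. The cascade stopped at $\tau$ is again a $\theta$-cascade from $z$, so
\begin{equation}\label{stop}
\hL(\theta,z)\le\E L_n(b,X_n)+\max_D\,(L-L_n)(b,\cdot)+2CK\,\mathbb P(\tau<\infty).
\end{equation}
Let $g$ be a convex Lipschitz function with $0\le g\le(\Psi-K/2)_+$ and $g=(\Psi-K/2)_+$ on $D$. The infimal convolution of $(\Psi-K/2)_+$ with a large multiple of the norm will do. By Jensen's inequality,
$$\tfrac K2\,\mathbb P(\tau<\infty)\le\E g(Z_{\tau\wedge N})\le\E g(X_n).$$
Letting $n\to\infty$ in \eqref{stop}, we obtain $\hL(\theta,z)\le\ell+4C\int(\Psi-K/2)_+\,d\nu$. The last integral tends to zero as $K\to\infty$.
\end{proof}

\begin{theorem}[The problem of order zero]\label{main}
Assume \textup{(H)}, and let $\alpha\to0$.
\begin{enumerate}
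\item[(i)] Let $y_\alpha\in\mathcal F_\alpha$ with $\sup\mathcal L_\alpha(y_\alpha)<\infty$. Then a subsequence of their profiles converges uniformly to some $Y\in\mathcal F_0$. Along any such subsequence, $(y_\alpha,\cD y_\alpha)\circ t_\alpha\rightharpoonup z_Y$ weakly in $L^1$ and
$$\liminf\mathcal L_\alpha(y_\alpha)\ge\mathcal L_0(Y).$$
\item[(ii)] For every $Y\in\mathcal F_0$ with $\mathcal L_0(Y)<\infty$, there are $y_\alpha\in\mathcal F_\alpha$ whose profiles tend to $Y$ uniformly and for which $\mathcal L_\alpha(y_\alpha)\to\mathcal L_0(Y)$.
\item[(iii)] Problem \eqref{P0} has a solution in $\mathcal F_0$, and $m_\alpha\to m_0$. Every uniform limit point of the profiles of almost minimizers solves \eqref{P0}.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $c_\alpha\to1$, we may add a constant to $L$ and assume that $L\ge0$.

\emph{Proof of \textup{(i)}.} By \eqref{resc} and the superlinearity of $\Phi$, the velocities $w_\alpha$ are uniformly integrable. This gives the compactness of the profiles. If the profiles tend to $Y$, then $w_\alpha\rightharpoonup w=-Y'$, and the stated weak convergence follows from \eqref{T} and Lemma \ref{key}.

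Fix $n$. Since $L_n\le L$ is Lipschitz, the same lemma gives
\begin{equation}\label{low1}
\liminf\mathcal L_\alpha(y_\alpha)\ge\liminf\int_0^1L_n(b,Y+\theta P_\alpha w_\alpha,w_\alpha)\,d\theta.
\end{equation}
Fix also an integer $r\ge1$. Let $\theta_r$ be the step function obtained by applying $E_r$ to $\theta\mapsto\theta$. For $N\ge0$ put
$$Z^\alpha_N=(E_rY+\theta_rE_rw_\alpha,\,E_rw_\alpha)+\sum_{k=r+1}^{r+N}(\theta_rq^k\Delta_kw_\alpha,\,\Delta_kw_\alpha).$$
On each dyadic interval of length $2^{-r}$, with normalized Lebesgue measure, $Z^\alpha_0,\dots,Z^\alpha_N$ is a $\theta_r$-cascade with slopes $\theta_rq^k$. Therefore
\begin{equation}\label{low2}
\int_0^1L_n(b,Z^\alpha_N)\,d\theta\ge\int_0^1\hL_n(\theta_r,Z^\alpha_0)\,d\theta.
\end{equation}
As $N\to\infty$, $Z_N^\alpha$ converges in $L^1$ to
$$\Big(E_rY+\theta_rP_\alpha w_\alpha+\theta_r\sum_{k\le r}(1-q^k)\Delta_kw_\alpha,\ w_\alpha\Big).$$
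The $L^1$ distance from this function to $(Y+\theta P_\alpha w_\alpha,w_\alpha)$ is at most $\varepsilon_r+o(1)$ as $\alpha\to0$, where $\varepsilon_r=\|Y-E_rY\|_1+2^{-r}\sup\|w_\alpha\|_1$. Also $E_rw_\alpha\to E_rw$ uniformly. So \eqref{low1} and \eqref{low2} yield
$$\liminf\mathcal L_\alpha(y_\alpha)\ge\int_0^1\hL_n(\theta_r,E_rY+\theta_rE_rw,E_rw)\,d\theta-n\varepsilon_r.$$
Let $r\to\infty$. Since $E_rw\to w$ a.e. and $\hL_n$ is continuous, Fatou's lemma gives the lower bound $\int_0^1\hL_n(\theta,z_Y)\,d\theta$. By Lemma \ref{approx}, this increases to $\mathcal L_0(Y)$ as $n\to\infty$.

\emph{Proof of \textup{(ii)}.} Let $\mathcal U(Y)$ be the infimum of $\limsup\mathcal L_\alpha(y_\alpha)$ over all sequences $y_\alpha\in\mathcal F_\alpha$ whose profiles tend to $Y$ uniformly. By the usual diagonal argument, this infimum is attained and $\mathcal U$ is lower semicontinuous for uniform convergence. In view of (i), it suffices to prove that $\mathcal U\le\mathcal L_0$.

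Suppose first that $w=-Y'$ is constant on each dyadic interval $I$ of length $2^{-r}$. Then $z_Y$ equals a constant $z_I$ on $I$. Fix $\varepsilon>0$. As $\hL$ is continuous, a pair $(A,B)$ from \eqref{AB} that is nearly optimal for one value of $\theta$ remains so for nearby values. By compactness, after increasing $r$ we have for each $I$ a single pair with
\begin{equation}\label{near}
\E L\big(b,z_I+(\theta A,B)\big)<\hL(\theta,z_I)+\varepsilon\qquad\text{for all }\theta\in\overline I.
\end{equation}

We make two small changes that preserve \eqref{near}. First, we perturb the $s_k$ so that $1>s_1>\dots>s_N>0$. Second, we realize the martingale differences as bounded functions $h_k(\omega_1,\dots,\omega_k)$ of independent uniform variables on $(0,1)$, with mean zero in $\omega_k$, and average them over dyadic cubes of side $2^{-l}$. The averages still have mean zero in $\omega_k$, and they converge boundedly a.e. as $l\to\infty$. So we may assume that $h_k$ depends only on the first $l$ binary digits of each of its arguments.

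We now give each step its own scale, as in Bourgain's transference argument \cite{Bourgain}. With $\{\cdot\}$ denoting the fractional part, put
$$n_k=\lfloor\alpha^{-1}\log_2(1/s_k)\rfloor,\qquad h^\alpha_{I,k}(\theta)=\mathbf 1_I(\theta)\,h_k\big(\{2^{n_1}\theta\},\dots,\{2^{n_k}\theta\}\big).$$
For small $\alpha$ we have $r\le n_1$ and $n_k+l\le n_{k+1}$, so these functions use disjoint blocks of digits of $\theta$ for their different arguments. This has two consequences.
\begin{enumerate}
\item[(a)] On every dyadic subinterval of $I$ of length $2^{-n_1}$, the family $(h^\alpha_{I,k})_k$ has the same law as $(h_k)_k$.
\item[(b)] $\Delta_jh^\alpha_{I,k}=0$ unless $n_k<j\le n_k+l$. For these $j$ we have $q^j\to s_k$, so $\|P_\alpha h^\alpha_{I,k}-s_kh^\alpha_{I,k}\|_2\to0$. Also $h^\alpha_{I,k}\rightharpoonup0$, since $n_k\to\infty$.
\end{enumerate}
The functions $w_\alpha=w+\sum_{I,k}h^\alpha_{I,k}$ satisfy the hypotheses of Lemma \ref{realize}. By (b), and since $P_\alpha w\to w$,
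$$(Y+\theta P_\alpha w_\alpha,w_\alpha)=z_I+\sum_k(\theta s_kh^\alpha_{I,k},\,h^\alpha_{I,k})+o(1)\qquad\text{in }L^2(I),$$
with all terms uniformly bounded. By (a) and the continuity of $L$, the functions $y_\alpha$ given by Lemma \ref{realize} satisfy
$$\lim\mathcal L_\alpha(y_\alpha)=\sum_I\int_I\E L\big(b,z_I+(\theta A,B)\big)\,d\theta\le\mathcal L_0(Y)+\varepsilon.$$
Thus $\mathcal U(Y)\le\mathcal L_0(Y)$ in this case.

If $w$ is merely bounded, then $E_rw\to w$ boundedly a.e. The inequality extends to such $Y$ by the continuity of $\hL$ and the lower semicontinuity of $\mathcal U$.

Finally, let $Y$ be any function with $\mathcal L_0(Y)<\infty$. By \eqref{bounds} and (H), $\Phi(z_Y)\in L^1$ and $w\in L^p$, so $\Psi(z_Y)\in L^1$. For large $K$ put
$$\delta=\frac1K+\int_{\{|w|>K\}}|w|,\qquad w^K=(1-\delta)\,w\,\mathbf 1_{\{|w|\le K\}}+e_K,$$
where the constant $e_K$ is chosen so that $\int_0^1w^K=y_b-y_a$. Then $e_K=O(\delta)$, and $Y^K=y_a+\int_\theta^1w^K$ equals $(1-\delta)Y+O(\delta)$ uniformly. Hence $z_{Y^K}=(1-\delta)z_Y+\delta\cdot O(1)$ where $|w|\le K$, and $z_{Y^K}=O(1)$ elsewhere. By convexity, $\Psi(z_{Y^K})\le\Psi(z_Y)+O(1)$. Dominated convergence now gives $\mathcal L_0(Y^K)\to\mathcal L_0(Y)$, and therefore $\mathcal U(Y)\le\mathcal L_0(Y)$.

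\emph{Proof of \textup{(iii)}.} The functional $\mathcal L_0$ is finite at the affine element of $\mathcal F_0$, so (ii) gives $\limsup m_\alpha\le m_0<\infty$. By (i), every subsequence of a sequence of almost minimizers has a further subsequence whose profiles converge. For any such limit $Y$ we have $m_0\le\mathcal L_0(Y)\le\liminf m_\alpha$ along that subsequence. All the assertions follow.
\end{proof}

\begin{corollary}[Euler--Lagrange equation of order zero]\label{EL}
Assume \textup{(H)}. Then $\hL(\theta,z)=L(b,z)$ for all $(\theta,z)$ if and only if $L(b,\cdot)$ is convex on all translates of all $\Lambda_\sigma$, $0\le\sigma\le1$. If this holds and $L(b,\cdot)$ is $C^1$, then every Lipschitz solution $Y$ of \eqref{P0} satisfies
$$\int_0^\theta L_u(b,z_Y)\,d\rho+\theta L_u(b,z_Y)+L_v(b,z_Y)=\mathrm{const}\qquad\text{a.e. on }[0,1].$$
\end{corollary}

\begin{proof}
The first assertion follows from Lemma \ref{envelope}. For a Lipschitz $\eta$ vanishing at $0$ and $1$, the first variation is
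$$\int_0^1\big[L_u\cdot\eta-(\theta L_u+L_v)\cdot\eta'\big]d\theta=-\int_0^1\Big[\int_0^\theta L_u\,d\rho+\theta L_u+L_v\Big]\cdot\eta'\,d\theta,$$
and the classical du Bois-Reymond lemma applies.
\end{proof}

This is the counterpart at order zero of the integral equation in \cite[Section 3]{Ferreira}. The weighted right fractional integral of $L_u$ that appears there has split into an ordinary integral and a local term.

We can also say exactly when the pointwise limit predicts the right value.

\begin{corollary}\label{rigid}
Assume \textup{(H)}. Then $\lim_{\alpha\to0}m_\alpha\le L(b,y_b,y_b-y_a)$. Equality holds for all $y_a,y_b\in\R^d$ if and only if $L(b,u,v)$ is independent of $u$ and convex in $v$.
\end{corollary}

\begin{proof}
Put $f=L(b,\cdot)$. The affine element of $\mathcal F_0$ has $z_Y\equiv(y_b,y_b-y_a)$, which gives the inequality. If $f$ is a convex function of $v$ alone, then $\hL=f$, and Jensen's inequality gives equality.

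Conversely, suppose that equality always holds. Since $\hL\le f$, we have
\begin{equation}\label{jensen}
\int_0^1f\big(z+(\eta-\theta\eta',-\eta')\big)\,d\theta\ge f(z)
\end{equation}
for all $z\in\R^{2d}$ and all Lipschitz $\eta$ vanishing at $0$ and $1$. Every mollification $f_\varepsilon$ of $f$ inherits \eqref{jensen}. The first variation at $\eta=0$ gives $2\,\partial_uf_\varepsilon(z)\cdot\int_0^1\eta=0$. So $f$ does not depend on $u$. Taking in \eqref{jensen} functions $\eta$ whose derivative has two values, we see that $f$ is convex.
\end{proof}

\begin{remark}
Given a $\theta$-cascade with steps $(\sigma_kh_k,h_k)$, let $M_s$ be $v$ plus the sum of the $h_k$ with $\theta-\sigma_k\le s$. Then \eqref{hat} becomes
$$\hL(\theta,x+\theta v,v)=\inf_M\ \E\,L\Big(b,\ x+\int_0^\theta M_s\,ds,\ M_\theta\Big),$$
where $M$ runs over the right-continuous, piecewise constant martingales with mean $v$ on finite probability spaces. Optimization problems of this kind arise in the model-independent pricing of Asian options \cite{CK}.
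\end{remark}

\section{Examples}\label{s4}

We begin with a class of problems that contains \eqref{model}. Here the limit can be written down, and no growth condition is needed.

\begin{example}\label{ex1}
Let $L=\frac12|v|^2+V(u)$, where $V:\R^d\to[0,\infty)$ is any continuous function. For $\theta>0$ put
$$V_\theta=\min_{u\in\R^d}\Big\{V(u)+\frac{|u-y_b|^2}{2\theta^2}\Big\},$$
and let $\Pi(\theta)$ be the set where the minimum is attained. Thus $V_\theta$ is a Moreau envelope of $V$ at $y_b$, and $\Pi(\theta)$ is the set of proximal points. We claim that
\begin{equation}\label{moreau}
\lim_{\alpha\to0}m_\alpha=\frac12|y_b-y_a|^2+\int_0^1V_\theta\,d\theta,
\end{equation}
and that almost minimizers satisfy $\operatorname{dist}\big(y_\alpha(t_\alpha(\theta)),\Pi(\theta)\big)\to0$ in measure.

We use the identity behind Hardy's inequality: if $\eta(0)=0$ and $\eta'\in L^2$, then $\eta/\theta\in L^2$ and
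\begin{equation}\label{hardy}
\|\eta'\|_2^2=|\eta(1)|^2+\|\eta/\theta-\eta'\|_2^2.
\end{equation}
It is obtained by integrating $(|\eta|^2/\theta)'$.

Given $\varepsilon>0$, choose a step function $\chi$, equal to $y_b$ near $0$, such that the integral of $V(\chi)+|\chi-y_b|^2/(2\theta^2)$ is at most $\int_0^1V_\theta\,d\theta+\varepsilon$. The function
$$Y(\theta)=y_b+\theta\Big(y_a-y_b+\int_\theta^1\frac{\chi(\rho)-y_b}{\rho^2}\,d\rho\Big)$$
is Lipschitz, belongs to $\mathcal F_0$, and satisfies $Y-\theta Y'=\chi$. Apply Lemma \ref{realize} with $w_\alpha=-Y'$, and \eqref{hardy} with $\eta=Y-y_b$. This shows that $\limsup m_\alpha$ does not exceed the right side of \eqref{moreau}.

Now let $y_\alpha$ be almost minimizers. Their velocities are bounded in $L^2$, so along a subsequence $w_\alpha\rightharpoonup-Y'$ in $L^2$ for some $Y\in\mathcal F_0$. Put $\eta=Y-y_b$ and $u_\alpha=Y+\theta P_\alpha w_\alpha$. Since $P_\alpha$ is a contraction and $P_\alpha w_\alpha\rightharpoonup-\eta'$ in $L^2$, identity \eqref{hardy} gives
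\begin{align*}
\Big\|\frac{u_\alpha-y_b}\theta\Big\|_2^2&\le\Big\|\frac\eta\theta\Big\|_2^2-2\int_0^1\frac\eta\theta\cdot\eta'\,d\theta+\|w_\alpha\|_2^2+o(1)\\
&=\|w_\alpha\|_2^2-|y_b-y_a|^2+o(1).
\end{align*}
Define
$$G(\theta,u)=V(u)+\min\Big\{V(y_b)+1,\ \frac{|u-y_b|^2}{2\theta^2}\Big\}-V_\theta.$$
The middle term is bounded, and it is uniformly Lipschitz in $u$ for $\theta$ away from $0$. Since $\|y_\alpha\circ t_\alpha-u_\alpha\|_1\to0$ by Lemma \ref{key}, formula \eqref{resc} yields
$$\mathcal L_\alpha(y_\alpha)\ge\frac12|y_b-y_a|^2+\int_0^1V_\theta\,d\theta+\int_0^1G(\theta,y_\alpha\circ t_\alpha)\,d\theta+o(1).$$
As $V_\theta\le V(y_b)$, the function $G(\theta,\cdot)$ is nonnegative, vanishes exactly on $\Pi(\theta)$, and is at least $1$ for large $|u|$. The argument applies to every subsequence, so both claims follow.

For $V(u)=\frac12\lambda^2|u|^2$ we get
$$m_\alpha\to\tfrac12|y_b-y_a|^2+\tfrac12|y_b|^2\lambda\arctan\lambda,\qquad y_\alpha(t_\alpha(\theta))\to\frac{y_b}{1+\lambda^2\theta^2}\quad\text{in measure}.$$
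Taking $\lambda=1$ and doubling, we find the value $1+\frac\pi4$ announced for \eqref{model}.
\end{example}

In Example \ref{ex1} the limit value could be reached without oscillations. In the next one it cannot.

\begin{example}\label{ex2}
Let $d=1$, $0<\kappa<1$ and $y_a=y_b=0$, and consider the following variant of Bolza's Lagrangian:
$$L=(u-\kappa v)^2+(v^2-1)^2.$$
Hypothesis (H) holds with $\Phi=(u-\kappa v)^2+v^4/2$. Put $\mu=(\kappa-\theta)_+^2$ and $g_\mu(v)=(v^2-1)^2+\mu v^2$, and let $g_\mu^{**}$ be the convex envelope of $g_\mu$. Martingale differences are orthogonal, so the final value $(\tilde u,\tilde v)$ of a $\theta$-cascade from $(u,v)$ satisfies
$$\E(\tilde u-\kappa\tilde v)^2=(u-\kappa v)^2+\sum_k(\sigma_k-\kappa)^2\,\E h_k^2\ge(u-\kappa v)^2+\mu(\E\tilde v^2-v^2).$$
Equality holds for a single step of slope $\min\{\theta,\kappa\}$. Hence
$$\hL(\theta,u,v)=(u-\kappa v)^2-\mu v^2+g^{**}_\mu(v).$$
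An integration by parts gives
$$\mathcal L_0(Y)=\int_0^1\big[2Y^2+(\theta-\kappa)_+^2Y'^2+g_\mu^{**}(Y')\big]\,d\theta.$$
The only minimizer is $Y=0$. Since $g^{**}_\mu(0)=\min g_\mu=\mu-\mu^2/4$, Theorem \ref{main} gives
$$\lim_{\alpha\to0}m_\alpha=\frac{\kappa^3}3-\frac{\kappa^5}{20}.$$
The pointwise limit would predict $1$, and replacing $\hL$ by the convex envelope of $L$ would give $0$. Replacing $\hL$ by $L$ itself would raise the infimum by $(1-\kappa)^3/3-(1-\kappa)^5/20$.
\end{example}

There one step was enough for each $\theta$. Our last example shows that in general the number of steps in \eqref{hat} cannot be bounded, even along a solution of \eqref{P0}.

\begin{example}\label{ex3}
Let $d=3$. Put $e(s)=(1,s,s^2)$, $\xi(s)=(s\,e(s),e(s))\in\Lambda_s$ and $\gamma(s)=\int_0^s\xi$. Define
$$\Sigma=\{\lambda\xi(0):0\le\lambda\le1\}\cup\{\gamma(s)+\xi(s):0\le s\le1\},\qquad L=\operatorname{dist}(z,\Sigma)^2.$$
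Hypothesis (H) holds with $\Phi=|z|^2/2$. Fix $0<\theta\le1$.

We first show that $\hL(\theta,\gamma(\theta))=0$. Let $\delta=\theta/N$ and $\sigma_k=\theta-k\delta$, and start at $\gamma(\theta)$. At step $k$, with probability $\delta/(1+\delta)$, add $\xi(\sigma_k)$ and stop for good. Otherwise subtract $\delta\xi(\sigma_k)$ and continue. This is a $\theta$-cascade. Comparing Riemann sums with integrals, we see that its final value lies within $O(\delta)$ of $0$ or of one of the points $\gamma(\sigma_k)+\xi(\sigma_k)$. So its cost is $O(\delta^2)$.

The function $Y(\theta)=-\int_0^\theta(\theta-s)e(s)\,ds$ has $z_Y=\gamma$. It therefore solves \eqref{P0} for $y_b=0$ and $y_a=-(\frac12,\frac16,\frac1{12})$, and for these data $m_\alpha\to0$.

We now show that, for each fixed $N$, the infimum over cascades from $\gamma(\theta)$ with $N$ steps is positive. Suppose that two points $\gamma(s)+\lambda\xi(s)$ and $\gamma(s')+\xi(s')$ of $\Sigma$, with $s<s'$, differ by an element of $\Lambda_\sigma$. Then
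$$Q(s')+\int_s^{s'}Q(\rho)\,d\rho-\lambda Q(s)=0$$
for $Q(\rho)=(\rho-\sigma)\rho^i$, $i=0,1,2$. By linearity the same holds for $Q(\rho)=(\rho-\sigma)^2(\rho-s)$, which is impossible. Hence a translate of $\Lambda_\sigma$ meets $\Sigma$ either in at most one point or in a subsegment of $[0,\xi(0)]$. In both cases the intersection is convex.

Suppose that a sequence of $N$-step cascades from a point $z$ has cost tending to zero. These cascades are bounded in $L^2$. Along a subsequence the slopes converge, and the cascades converge in law to a martingale $(Z_k)$ with $Z_k-Z_{k-1}\in\Lambda_{\sigma_k}$ and $Z_N\in\Sigma$. By the convexity just proved, $Z_k\in\Sigma$ a.s. implies $Z_{k-1}\in\Sigma$ a.s. Thus $z\in\Sigma$. But $\gamma(\theta)\notin\Sigma$: its $v$-component has $v_1=\theta\le1$ and $v_2=\theta^2/2>0$, while every point of $\Sigma$ with $v_1\le1$ has $v_2=0$.
\end{example}

The weighted formulation of \cite{Ferreira} thus leads to a genuine variational problem at both ends of the range of orders. We have not determined the rate of the convergence in Theorem \ref{main}. Nor do we know how far the upper bound in (H) can be weakened in general, although Example \ref{ex1} does without it.

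\end{document}
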